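\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\rt}{\widetilde{\rho}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}
\title{The sharp order of error in Stam's inequality for normally perturbed FKG variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far Fisher information can fail to be sub-additive for FKG random variables of finite variance, perturbed by independent normals of a common variance. For normalised sums whose non-negative weights are bounded away from 1, the error is at most linear in the covariances. This gives a quantity which is exactly monotone under block summation of a stationary FKG field. For arbitrary non-negative weights, the worst error at small covariance $\chi$ has order $\chi\sqrt{\log(1/\chi)}$. Both bounds are uniform in the number of summands. For Johnson's stronger inequality for two summands, previously known with error $\chi^{1/3-\epsilon}$, the worst error has order $\chi\log(1/\chi)$. Examples attain all three orders, and no constant depends on the moments of the variables.
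\end{abstract}

\section{Introduction and notation}

Stam's inequality \cite{stam}, \cite{blachman} says that a normalised sum of independent random variables has no more Fisher information than its summands have on average. It explains why entropy increases on convolution, and is the basis of the proofs of the Central Limit Theorem by Brown \cite{brown} and Barron \cite{barron}. Motivated by the analogy with the second law of thermodynamics, Johnson \cite{johnson} carried this approach over to FKG systems. His main tool is a form of Stam's inequality for two FKG variables perturbed by normals, in which the error is a fractional power of their covariance.

We ask for the true order of this error, and in particular whether it is linear. For a limit theorem this hardly matters, but for a second law it does. The covariances measure the amount by which variance grows on summation, so a linear error can be absorbed into a monotone quantity. We find that the answer depends on the weights in the sum.

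\begin{definition}
Random variables $S_1,\ldots,S_n$ are FKG (or associated) if any two bounded, coordinatewise increasing functions of them have non-negative covariance.
\end{definition}

Independent variables are FKG, and so are increasing functions of FKG variables \cite{epw}. Newman \cite{newman} gives examples from ferromagnetism and percolation. For $X$ with smooth density $p$, we write $\rho_X=p'/p$ for the score, $J(X)=\ep\rho_X(X)^2$ for the Fisher information and $H(X)=-\int p\log p$ for the entropy.

\begin{definition}\label{def:setup}
Let $S_1,\ldots,S_n$ be FKG with finite variances. Put $X_i=S_i+Z_i$, where the $Z_i$ are $N(0,\tau)$, independent of each other and of $(S_1,\ldots,S_n)$. For weights $\theta_i\geq0$ with $\sum\theta_i^2=1$, put $W=\sum\theta_iX_i$ and
$$\ex=J(W)-\sum_i\theta_i^2J(X_i).$$
We measure dependence by
$$\kappa=\sum_{i\neq j}\theta_i\theta_j\cov(S_i,S_j),\qquad \chi_i=\sum_{j:j\neq i}\cov(S_i,S_j).$$
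When $n=2$ we write $(S,T)$ for $(S_1,S_2)$, $(X,Y)$ for $(X_1,X_2)$, $\chi$ for $\cov(S,T)$ and $\rt$ for $\rho_W$, and set
$$\Delta=\ep\big(\theta_1\rho_X(X)+\theta_2\rho_Y(Y)-\rt(W)\big)^2.$$
\end{definition}

For independent variables $\ex\leq0$, and $\ex+\Delta=0$ if $n=2$. Theorem 2.2 of \cite{johnson} states that for an FKG pair with variances at most $K$,
\begin{equation}\label{eq:johnson}
\ex+\Delta\leq C(K,\tau,\epsilon)\,\chi^{1/3-\epsilon}.
\end{equation}
There $1/3$ improves to $(2+\delta)/(6+\delta)$ under a bound on the $(2+\delta)$th moments. The next three theorems hold in the setting of Definition \ref{def:setup}.

\begin{theorem}\label{thm:linear}
For each $b<1$ there is a constant $\Gamma$, depending only on $b$, such that if $\max_i\theta_i^2\leq b$ then
$$\ex\leq\Gamma\kappa/\tau^2.$$
\end{theorem}

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that, with no restriction on $\max_i\theta_i$,
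$$\ex\leq\frac{C}{\tau^2}\sum_i\theta_i^2\,\chi_i\sqrt{\log(e+\tau/\chi_i)}.$$
\end{theorem}

\begin{theorem}\label{thm:delta}
There is an absolute constant $C$ such that, for $n=2$,
$$\ex+\Delta\leq\frac{C}{\tau^2}\,\chi\log(e+\tau/\chi).$$
\end{theorem}

Terms with zero covariance are read as zero. We do not try to optimise the constants, but none of the three orders can be improved.

\begin{theorem}\label{thm:sharp}
Take $n=2$ and $\tau=1$. There is $c>0$ such that, for every sufficiently small $\chi>0$, each of the following holds for some FKG pair with covariance $\chi$ and variances at most $2$:
\begin{enumerate}
\item[(a)] $\ex\geq c\chi$, with equal weights;
\item[(b)] $\ex\geq c\chi\sqrt{\log(1/\chi)}$, with weights depending on $\chi$;
\item[(c)] $\ex+\Delta\geq c\chi\log(1/\chi)$, with equal weights.
\end{enumerate}
\end{theorem}

Part (a) shows that Fisher information can increase when FKG variables are averaged. Theorem \ref{thm:linear} shows that a fixed multiple of the variance always compensates.

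\begin{corollary}
Consider a stationary FKG field on $\mathbb{Z}^d$ with finite variance. Let $U_\ell$ be its sum over a cube of side $\ell$, divided by $\ell^{d/2}$, and let $V_\ell$ be $U_\ell$ plus an independent $N(0,\tau)$. There is an absolute constant $\Gamma$ such that, when $\ell$ is replaced by any multiple of $\ell$,
$$J(V_\ell)-\frac{\Gamma}{\tau^2}\var U_\ell$$
does not increase, and
$$H(V_\ell)+\frac{\Gamma}{2\tau}\var U_\ell$$
does not decrease.
\end{corollary}

\begin{proof}
Divide a cube of side $k\ell$, $k\geq2$, into $k^d$ cubes of side $\ell$. Theorem \ref{thm:linear} applies with $b=1/2$ and $\kappa=\var U_{k\ell}-\var U_\ell$, and gives the first claim. The difference $H(V_{k\ell})-H(V_\ell)$ tends to zero as $\tau\to\infty$. By de Bruijn's identity its derivative in $\tau$ is $\ex/2\leq\Gamma\kappa/(2\tau^2)$. Integrating from $\tau$ to $\infty$ gives the second claim.
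\end{proof}

The corollary does not require finite susceptibility. If the susceptibility $v=\lim\var U_\ell$ is finite, then $J(V_\ell)\to1/(v+\tau)$ by Theorem 1.7 of \cite{johnson}. In that case $J(V_\ell)+\Gamma(v-\var U_\ell)/\tau^2$ decreases to the Gaussian value along the powers of 2.

The closest earlier result is (\ref{eq:johnson}), and we know of no later improvement of its exponents. Johnson \cite{johnsonmix} proves the same bound with a strong mixing coefficient in place of $\chi$. Carlen and Soffer \cite{carlen} study entropy production under block summation. Takano \cite{takano}, Johnson \cite{johnsonepi} and Rioul \cite{rioul} obtain entropy power inequalities for dependent variables from conditions on the joint density or its scores. Madiman, Melbourne and Roberto \cite{mmr} treat any number of summands, with an error expressed through the joint Fisher information matrix, and deduce an inequality for conditional entropies when the density is log-supermodular. Our bounds need the normal perturbation, but they involve only marginal Fisher informations and covariances.

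\section{Fisher information and convex order}

Dividing all variables by $\sqrt\tau$ reduces every theorem to the case $\tau=1$, which we assume from now on. We write $\phi_s$ for the $N(0,s)$ density, $\phi=\phi_1$, and $Z$ for an independent standard normal. Put
$$\omega(x)=x\sqrt{\log(e+1/x)}.$$
This function is increasing, with $\omega(x)\geq x$ and $\omega(4x)\leq4\omega(x)$.

We use the standard translation between scores and estimators (see \cite{guo}).

\begin{lemma}\label{lem:basic}
Let $X=S+Z$, $m_S(x)=\ep[S\mid X=x]$ and $\mmse(S)=\ep(m_S(X)-S)^2$. Then
$$\rho_X(x)=m_S(x)-x=-\ep[Z\mid X=x],\qquad 1+\rho_X'(x)=\var(S\mid X=x).$$
Hence $m_S$ is increasing, $J(X)=1-\mmse(S)$ and $\ep\exp(\rho_X(X)^2/4)\leq\sqrt2$. Further, $\rho_X$ has at most linear growth.
\end{lemma}

\begin{proof}
Differentiate $p(x)=\ep\phi(x-S)$ to obtain the identities. Jensen's inequality gives the exponential bound. It also gives
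$$\exp(\rho_X(x)^2/2)\leq\ep[e^{Z^2/2}\mid X=x]=\frac1{\sqrt{2\pi}\,p(x)},$$
and $p(x)$ is at least a positive multiple of $e^{-x^2}$.
\end{proof}

The FKG property enters the upper bounds only through the following comparison. We write $U\succeq U^*$ if $\ep F(U)\geq\ep F(U^*)$ for all convex $F$.

\begin{lemma}\label{lem:compare}
Let $S_1,\ldots,S_n$ be FKG with finite variances, and let $S_1^*,\ldots,S_n^*$ be independent with the same marginals. Then $\sum\theta_iS_i\succeq\sum\theta_iS_i^*$ for $\theta_i\geq0$. If $n=2$, and $F$ has a Lipschitz gradient with $A\leq\partial_1\partial_2F\leq A'$ almost everywhere, then
$$A\chi\leq\ep F(S_1,S_2)-\ep F(S_1^*,S_2^*)\leq A'\chi.$$
\end{lemma}

\begin{proof}
Christofides and Vaggelatou \cite{cv} show that $\ep G(S_1,\ldots,S_n)\geq\ep G(S_1^*,\ldots,S_n^*)$ for every supermodular $G$ for which the expectations exist. Apply this to convex functions of $\sum\theta_is_i$, to $F-As_1s_2$ and to $A's_1s_2-F$.
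\end{proof}

The second part is a form of Newman's covariance inequality \cite{newman}. It shows in particular that an uncorrelated FKG pair is independent.

The main work lies in the next two results, whose proofs occupy Sections \ref{sec:linear} and \ref{sec:log} respectively.

\begin{theorem}\label{thm:convex}
Let $1/2\leq b<1$, and let $\theta_1,\theta_2>0$ satisfy $\theta_1^2+\theta_2^2=1$ and $\theta_1^2,\theta_2^2\leq b$. Suppose that $S$ and $T$ are independent, that $U\succeq U^*=\theta_1S+\theta_2T$, and that all variances are finite. Then, with $\Gamma$ depending only on $b$,
$$J(U+Z)\leq\theta_1^2J(S+Z)+\theta_2^2J(T+Z)+\Gamma(\var U-\var U^*).$$
\end{theorem}

\begin{proposition}\label{prop:pair}
In Definition \ref{def:setup} with $n=2$, we have $\ex\leq C\omega(\chi)$ for an absolute constant $C$.
\end{proposition}

One might try to prove Theorem \ref{thm:convex} by bounding $J(U+Z)-J(U^*+Z)$ by an absolute multiple of $\var U-\var U^*$. Such a bound would give Theorem \ref{thm:linear} for all weights, so by Theorem \ref{thm:sharp}(b) it is false. Our proof uses the slack in the independent inequality instead.

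\begin{proof}[Proof of Theorem \ref{thm:linear}]
We may suppose that $b\geq2/3$. There is a set of indices over which $\sum\theta_i^2$ lies in $[1/3,b]$. Indeed, either one index has $\theta_i^2\geq1/3$, or we can add indices until the total first reaches $1/3$. This set and its complement split $U^*=\sum\theta_iS_i^*$ into two independent parts, each of squared weight at most $b$.

By Lemma \ref{lem:compare}, $U=\sum\theta_iS_i\succeq U^*$, and $\var U-\var U^*=\kappa$. Apply Theorem \ref{thm:convex}, and then Stam's inequality within each part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Discard zero weights and arrange that $\theta_1\geq\cdots\geq\theta_n$. Put $w_k=\sum_{i\geq k}\theta_i^2$ and $W_k=\sum_{i\geq k}\theta_iX_i/\sqrt{w_k}$. Let $l$ be the least $k$ with $\theta_k^2\leq w_k/2$, or $l=n$ if there is none.

For $k<l$, the pair $(S_k,\sum_{i>k}\theta_iS_i/\sqrt{w_{k+1}})$ is FKG with covariance at most $\chi_k$, and $w_k<2\theta_k^2$. Proposition \ref{prop:pair} gives
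$$w_kJ(W_k)\leq\theta_k^2J(X_k)+w_{k+1}J(W_{k+1})+2C\theta_k^2\omega(\chi_k).$$
Also $w_lJ(W_l)\leq\sum_{i\geq l}\theta_i^2J(X_i)+\Gamma\kappa$, trivially if $l=n$ and otherwise by Theorem \ref{thm:linear} with $b=1/2$. Add these inequalities, and use $\kappa\leq\sum\theta_i^2\chi_i\leq\sum\theta_i^2\omega(\chi_i)$.
\end{proof}

\section{Proof of the linear relation}\label{sec:linear}

As in Verd\'u and Guo's treatment of the independent case \cite{verdu}, we compare estimation errors. We prove a pointwise form of Theorem \ref{thm:convex}, with a gain wherever the estimator of $U$ is not affine. There is also a loss, but only where $S$ or $T$ takes a value that is masked by a much heavier part of its distribution. The condition $b<1$ lets us pay for the loss out of the gain at the heavier part.

In this section $c,C,C_0,C_1,C_2$ are positive constants depending only on $b$. We fix
$$\sigma=b^{1/4},\qquad\sigma'=\sqrt\sigma,\qquad\epsilon=(\sigma-\sigma^2)/2,$$
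so that $3/4<\sigma<\sigma'<1$, $\theta_i\leq\sigma^2$ and $\sigma^2+\epsilon<\sigma$. The first lemma locates the heavier part.

\begin{lemma}\label{lem:mask}
Let $I_j=[j,j+1)$ and $\mu_j=\pr(S\in I_j)$. For each integer $j$, choose $j^*$ to maximise $k\mapsto\mu_k\exp(-\sigma(k-j)^2/2)$, and put $\Lambda_S(s)=1+|j^*-j|$ for $s\in I_j$. Then for $s\in I_j$ and all $z$,
$$\mu_j\leq\mu_{j^*}e^{-\sigma(\Lambda_S(s)-1)^2/2},\qquad|m_S(s+z)-s|\leq C(\Lambda_S(s)+|z|).$$
\end{lemma}

\begin{proof}
The first bound follows by comparing $k=j^*$ with $k=j$. For the second, translate so that $j=0$, and put $x=s+z$ and $R=\Lambda_S(s)+|x|$. The density of $S+Z$ at $x$ is at least $\mu_{j^*}\phi(R)$, while $\mu_k\leq\mu_{j^*}e^{\sigma k^2/2}$ for all $k$. So for $|k|\geq4R/(1-\sigma)$,
$$\pr(S\in I_k\mid S+Z=x)\leq e^{\sigma k^2/2}\,\frac{\phi(|k|-R)}{\phi(R)}\leq e^{-(1-\sigma)k^2/4}.$$
Summing over $k$ gives $|m_S(x)|\leq CR$.
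\end{proof}

Write
$$\|f\|_{[s]}^2=\frac1{\sqrt{2\pi}}\int f(x)^2e^{-x^2/2s}\,dx,$$
which increases with $s$. Let $\|\cdot\|=\|\cdot\|_{[1]}$, with inner product $\langle\cdot,\cdot\rangle$.

In the next two lemmas, $g$ is a continuous increasing function of at most linear growth, $\eta$ is a random variable with mean zero and finite variance $v$, and $\Gamma>1$. We put
\begin{equation}\label{eq:theta}
\Psi(h)=\int(g(x)-h)^2\phi(x-h)\,dx,\qquad\Theta=\ep\Psi(\eta)+\Gamma v.
\end{equation}
Thus $\Theta$ is the risk of the estimator $g$ when the signal is moved from $0$ to $\eta$, together with a charge for moving it.

\begin{lemma}\label{lem:risk}
Let $r\geq1$.
\begin{enumerate}
\item[(a)] If $A_r^2=\int g_+(x)^2\phi(x+r)\,dx+\int g_-(x)^2\phi(x-r)\,dx$, then
$$\Theta\geq\min\big(A_r^2/4,\ \sqrt{\Gamma-1}\,rA_r\big).$$
\item[(b)] Let $B\geq1$ and $g=L+f$, where $L(x)=\alpha+\gamma x$ with $|\alpha|\leq Br$ and $|\gamma|\leq B$. Suppose that
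$$\Psi_2(h)=\int(L(x)-h)f(x)\phi(x-h)\,dx$$
and its first two derivatives have modulus at most $B$ on $[-r,r]$. If $\Gamma\geq22B^2$, then
$$\Theta\geq\|L\|^2+2\langle L,f\rangle+\min(\|f\|^2,B).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Psi(h)\geq\frac12\int(g_+^2+g_-^2)\phi(x-h)\,dx-h^2$. The integral of $g_+^2$ increases with $h$, and that of $g_-^2$ decreases. By Cantelli's inequality, each of the events $\{\eta\geq-r\}$ and $\{\eta\leq r\}$ has probability at least $r^2/(r^2+v)$. Hence
$$\Theta\geq\frac{A_r^2r^2}{2(r^2+v)}+(\Gamma-1)v.$$
If $v\leq r^2$ this is at least $A_r^2/4$. Otherwise it is at least $A_r^2r^2/(4v)+(\Gamma-1)v\geq\sqrt{\Gamma-1}\,rA_r$.

(b) Expand $\Psi=\Psi_1+2\Psi_2+\Psi_3$, where
$$\Psi_1(h)=(\alpha+(\gamma-1)h)^2+\gamma^2,\qquad\Psi_3(h)=\int f(x)^2\phi(x-h)\,dx.$$
Choose $t\in(0,1]$ with $t\Psi_3(0)=\min(\|f\|^2,B)$, and let $\Psi_0$ be the tangent line at $0$ to $\Psi_1+2\Psi_2+t\Psi_3$. Since $\ep\eta=0$, it is enough to show that $\Psi(h)\geq\Psi_0(h)-22B^2h^2$ for all $h$.

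Now $\phi(x-h)=\phi(x)e^y$ with $y=hx-h^2/2$. The inequalities $e^y\geq1+y$ and $e^y/2\geq y$ give
\begin{align*}
t\Psi_3(h)&\geq t\Psi_3(0)+th\Psi_3'(0)-Bh^2/2,\\
t\Psi_3(h)/2&\geq th\Psi_3'(0)-Bh^2/2.
\end{align*}
For $|h|\leq r$, the first of these, the convexity of $\Psi_1$ and the bound on $\Psi_2''$ give $\Psi\geq\Psi_0-3Bh^2/2$. For $|h|>r$, use the second together with $\Psi\geq\Psi_3/2-\Psi_1$. In this range the hypotheses give $\Psi_1(h)\leq10B^2h^2$ and $\Psi_0(h)-th\Psi_3'(0)\leq11B^2h^2$, and the claim follows.
\end{proof}

We now regard a function $f$ on the line also as the function $f(\theta_1z_1+\theta_2z_2)$ on the plane with standard Gaussian measure. This preserves $\|\cdot\|$. Let $Q(z)=Q_1(z_1)+Q_2(z_2)$, and let $N_0$ be the $\|\cdot\|$-distance from $g$ to the affine functions. Brown's projection inequality \cite{brown} states that
\begin{equation}\label{eq:brown}
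\|g-Q\|^2\geq2\theta_1^2\theta_2^2N_0^2\geq(1-b)N_0^2.
\end{equation}
Indeed, for $k\geq1$, projection onto the additive functions retains the fraction $\theta_1^{2k}+\theta_2^{2k}$ of the squared norm of the $k$th Hermite component of $g$.

Given $K$, let $\mathcal{L}$ be the set of affine functions with slope in $[-K^2,K^2]$. Put $\psi(x)=\min(x,x^2)$ and
$$N=\min_{L\in\mathcal{L}}\|g-L\|_{[\sigma]},\qquad\delta_\Lambda=\min_{L\in\mathcal{L}}\Big(\int_{-\epsilon\Lambda}^{\epsilon\Lambda}(g-L)^2\,dx\Big)^{1/2}.$$

\begin{lemma}\label{lem:point}
Suppose that $\Lambda\geq1$ and that $Q$ is additive, with $|Q(z)|\leq C_0(\Lambda+|z|)$. There are $c_*>0$ and $K_0$, depending only on $b$ and $C_0$, such that for $K\geq K_0$ and $\Gamma=22K^6$,
$$\Sigma:=\Theta-2\langle Q,g\rangle+\|Q\|^2\ \geq\ c_*\psi(N)-\ind(\Lambda>K)\,\Lambda^{16}\psi(\delta_\Lambda).$$
\end{lemma}

\begin{proof}
We take $K$ large throughout; the other constants do not depend on it. Since $\sigma>1/2$, Cauchy--Schwarz gives $|\langle Q,f\rangle|\leq C\Lambda\|f\|_{[\sigma]}$ for any $f$. As $N\leq\|g\|_{[\sigma]}$, we deduce that
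\begin{equation}\label{eq:crude}
\Sigma-N\geq\Theta-C_1\Lambda\|g\|_{[\sigma]}.
\end{equation}
Since $\sigma'<1$ we have $A_1\geq c\|g\|_{[\sigma']}$, so Lemma \ref{lem:risk}(a) gives
\begin{equation}\label{eq:growth}
\Theta\geq C_1K\|g\|_{[\sigma']}\qquad\text{whenever }\|g\|_{[\sigma']}\geq K^{3/2}.
\end{equation}
We will take $c_*\leq1$, so any case in which $\Sigma\geq N$ is settled.

{\bf Case 1: $\Lambda\leq K$.} If $\|g\|_{[\sigma']}\geq K^{3/2}$, then (\ref{eq:crude}) and (\ref{eq:growth}) give $\Sigma\geq N$. Otherwise Lemma \ref{lem:risk}(b) applies with $L=0$, $r=1$ and $B=K^3$, because Cauchy--Schwarz bounds $\Psi_2,\Psi_2',\Psi_2''$ by $CK^{3/2}$ on $[-1,1]$. Thus $\Theta\geq\min(\|g\|^2,K^3)$.

If $\|g\|^2>K^3$, then $\Sigma-N\geq K^3-C_1K^{5/2}\geq0$ by (\ref{eq:crude}). If $\|g\|^2\leq K^3$, then $\Sigma\geq\|g-Q\|^2\geq(1-b)N_0^2$ by (\ref{eq:brown}). Here $N_0\geq N$, since the best affine approximation to $g$ has slope of modulus at most $\|g\|\leq K^2$.

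{\bf Case 2: $\Lambda>K$.} Write $\delta=\delta_\Lambda$ and $r=\epsilon\Lambda$, so that $8\leq r\leq\Lambda$. Let $L(x)=\alpha+\gamma x$ attain the minimum defining $\delta$, and put $f=g-L$ and $\nu=\|f\|_{[\sigma']}$. With $\zeta=\delta+e^{-c\Lambda^2}\nu$ for a suitable $c$, splitting integrals at $|x|=r$ gives
\begin{equation}\label{eq:zeta}
N\leq\|f\|_{[\sigma]}\leq\zeta,\qquad\sup_{|h|\leq r/8}\int|f(x)|(1+|x-h|)^3\phi(x-h)\,dx\leq C\zeta.
\end{equation}
The first bound uses $\sigma<\sigma'$. The second uses Cauchy--Schwarz, and the facts that $|x-h|\geq7|x|/8$ for $|x|>r$ and $(7/8)^2>1/(2\sigma')$.

Define
$$\Xi=\max\big(\Lambda^7\delta,\ \nu/\Lambda,\ \|L\|,\ 10K^2\Lambda\big).$$
Then $\|g\|_{[\sigma]}\leq\|L\|+\zeta\leq2\Xi$, and (\ref{eq:crude}) becomes
\begin{equation}\label{eq:crude2}
\Sigma-N\geq\Theta-2C_1\Lambda\Xi.
\end{equation}
We consider the four possible values of $\Xi$ in turn.

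(i) $\Xi=\Lambda^7\delta$. Then $\delta\geq\Lambda^{-7}$, so $\delta\leq\Lambda^7\psi(\delta)$. Since $\Theta\geq0$, (\ref{eq:crude2}) gives $\Sigma\geq N-\Lambda^{16}\psi(\delta)$.

(ii) $\Xi=\nu/\Lambda$. Then $\|g\|_{[\sigma']}\geq\nu-\|L\|\geq\nu/2\geq K^{3/2}$. By (\ref{eq:growth}), $\Theta\geq C_1K\nu/2\geq2C_1\Lambda\Xi$, so $\Sigma\geq N$.

(iii) $\Xi=\|L\|$. Then $|\gamma|\leq\Xi/(10\Lambda)$ and $|\alpha|\geq0.9\,\Xi$. Suppose that $\alpha>0$, the other case being symmetric. We have $L\geq0.8\,\Xi$ on $[-r,r]$, and $|f|\leq\delta\leq\Xi/10$ at some point of $[-r,-r/2]$. Since $g$ is increasing, $g\geq\Xi/2$ on $[-r/2,\infty)$, and so $A_{r/2}\geq\Xi/3$. Lemma \ref{lem:risk}(a) and $\Xi\geq10K^2\Lambda$ give
$$\Theta\geq\min\big(\Xi^2/36,\ \sqrt{\Gamma-1}\,\epsilon\Lambda\Xi/6\big)\geq2C_1\Lambda\Xi,$$
so again $\Sigma\geq N$.

(iv) $\Xi=10K^2\Lambda$. Then $\Xi\leq10\Lambda^3$, so $\zeta\leq11\Lambda^{-4}$. For $|h|\leq r/8$ we have $|L(x)-h|\leq C\Lambda^3(1+|x-h|)$. By (\ref{eq:zeta}), $\Psi_2,\Psi_2',\Psi_2''$ therefore have modulus at most $C/\Lambda$ for these $h$. Lemma \ref{lem:risk}(b) applies with $r/8$ in place of $r$ and with $B=K^3$.

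If $\|f\|^2>K^3$, it gives
$$\Sigma\geq\|L-Q\|^2+2\langle L,f\rangle-2\langle Q,f\rangle+K^3\geq1\geq N,$$
since $\langle L,f\rangle=\Psi_2(0)$ and $|\langle Q,f\rangle|\leq C\Lambda\zeta$.

If $\|f\|^2\leq K^3$, it gives $\Sigma\geq\|g-Q\|^2\geq(1-b)N_0^2$. Let $L_0$ be the affine function with $\|g-L_0\|=N_0$. Norms on the affine functions are equivalent, so comparison on $[-1,1]$ shows that $\|L-L_0\|\leq C(\delta+N_0)$. Hence $N^2\leq\|f\|^2\leq C_2(N_0^2+\delta^2)$. Since $\delta\leq1$, we obtain $\Sigma\geq(1-b)\psi(N)/C_2-\psi(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
By Strassen's theorem \cite{strassen}, the relation $U\succeq U^*$ gives a coupling with $\ep[U\mid U^*]=U^*$. Given $(s,t)$, put $u=\theta_1s+\theta_2t$, and let $\eta$ have the conditional law of $U-u$ given $U^*=u$. Take
\begin{align*}
g(x)&=m_U(u+x)-u,\\
Q(z)&=\theta_1(m_S(s+z_1)-s)+\theta_2(m_T(t+z_2)-t).
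\end{align*}
By Lemmas \ref{lem:basic} and \ref{lem:mask}, Lemma \ref{lem:point} applies with $\Lambda=\max(\Lambda_S(s),\Lambda_T(t))$. We write $N(u)$ and $\delta_\Lambda(u)$ to show the dependence on $u$, and average over $(s,t)$ with the law of $(S,T)$.

By (\ref{eq:theta}), $\ep\Theta=\mmse(U)+\Gamma(\var U-\var U^*)$. Next, $Q(Z_1,Z_2)$ is the error of the conditional mean of $U^*$ given $(S+Z_1,T+Z_2)$, whereas $g-Q$ is a function of these observations. The two are therefore orthogonal, and
$$\ep\langle Q,g\rangle=\ep\|Q\|^2=\theta_1^2\mmse(S)+\theta_2^2\mmse(T).$$
By Lemma \ref{lem:basic}, the theorem is equivalent to $\ep\Sigma\geq0$. Since $\ep\psi(N(U^*))$ is finite by linear growth, it suffices to show for large $K$ that
\begin{equation}\label{eq:charge}
\ep\big[\ind(\Lambda>K)\Lambda^{16}\psi(\delta_\Lambda(U^*))\big]\leq c_*\ep\psi(N(U^*)).
\end{equation}

The left side is at most the sum of the same expression with $\Lambda=\Lambda_S(S)$ and with $\Lambda=\Lambda_T(T)$. By symmetry we treat the first. Fix $t$, and an interval $I_j$ on which $\Lambda_S=\Lambda>K$. For $s\in I_j$ and $s'\in I_{j^*}$, the points $u=\theta_1s+\theta_2t$ and $u'=\theta_1s'+\theta_2t$ are within $\sigma^2\Lambda$ of each other. Both $\delta_\Lambda(u)$ and $N(u')$ are weighted $L^2$ distances from $m_U$ to $\mathcal{L}$. Comparing the weights on $[u-\epsilon\Lambda,u+\epsilon\Lambda]$ gives
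$$\delta_\Lambda(u)^2\leq\sqrt{2\pi}\,\exp\Big(\frac{(\sigma^2+\epsilon)^2\Lambda^2}{2\sigma}\Big)N(u')^2.$$
Now $\psi(ax)\leq a^2\psi(x)$ for $a\geq1$, and $\mu_j\leq\mu_{j^*}e^{-\sigma(\Lambda-1)^2/2}$. Since $(\sigma^2+\epsilon)^2/\sigma<\sigma$, it follows for large $K$ that
$$\ep\big[\Lambda^{16}\psi(\delta_\Lambda(\theta_1S+\theta_2t));\,S\in I_j\big]\leq e^{-c\Lambda^2}\,\ep\big[\psi(N(\theta_1S+\theta_2t));\,S\in I_{j^*}\big].$$
At most two values of $j$ correspond to any given pair $(j^*,\Lambda)$. Summing over $j$ and averaging over $t$, we bound the left side of (\ref{eq:charge}) by
$$4\sum_{k>K}e^{-ck^2}\;\ep\psi(N(U^*)).$$
Neither $c$ nor $c_*$ depends on $K$, so (\ref{eq:charge}) holds for some $K$ depending only on $b$.
\end{proof}

\section{Proof of the logarithmic relations}\label{sec:log}

In this section $C$ denotes an absolute constant. We first show that side information cannot move a perturbed score far unless it carries mutual information. This needs no FKG assumption, and is one source of the square root in Proposition \ref{prop:pair}.

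\begin{proposition}\label{prop:side}
Let $U,Y$ be real random variables with finite mutual information $I$, and let $X=U+Z$ with $Z$ independent of $(U,Y)$. If $\rho(x\mid y)$ is the score of $X$ given $Y=y$, then
$$\ep\big(\rho(X\mid Y)-\rho_X(X)\big)^2\leq C\omega(I).$$
\end{proposition}

\begin{proof}
The left side is at most $1$ by Lemma \ref{lem:basic}, and vanishes if $I=0$. So suppose that $0<I\leq e^{-2}$, and put $K=1/I$. Let $\pr_*$ be the law which makes $U,Y,Z$ independent with their given marginals, and let $k=k(U,Y)$ be the density of $\pr$ with respect to $\pr_*$. Then $I=\ep_*\varphi(k)$, where $\varphi(x)=x\log x-x+1\geq0$.

Put $\xi=U-m_U(X)=-Z-\rho_X(X)$, and for $w=w(U,Y)\geq0$ define
$$\mathcal{J}(w)=\ep_*\frac{(\ep_*[w\xi\mid X,Y])^2}{\ep_*[w\mid X,Y]},$$
with $0/0=0$. By Lemma \ref{lem:basic} and Bayes' formula, the quantity to be bounded is $\mathcal{J}(k)$. By Cauchy--Schwarz, $\mathcal{J}$ is sub-additive and $\mathcal{J}(w)\leq\ep_*w\xi^2$. So with $k_1=\min(k,K)$,
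$$\mathcal{J}(k)\leq\mathcal{J}(k_1)+\ep[\xi^2;k>K].$$
Here $\pr(k>K)\leq I/(\log K-1)$ and $\ep e^{\xi^2/16}\leq\sqrt2$. Splitting at $\xi^2=32\log K$ shows that the last term is at most $CI$.

To bound $\mathcal{J}(k_1)$ we interpolate. For $0\leq t<1$ put
$$w_t=1+t(k_1-1),\qquad v_t=(k_1-1)/w_t,$$
and let $A=\ep_*[k_1\xi\mid X,Y]$, $D=\ep_*[k_1\mid X,Y]$ and $D_t=1+t(D-1)$. Reweight the $\pr_*$-conditional law of $U$ given $(X,Y)$ by $w_t/D_t$. Since $\ep_*[\xi\mid X,Y]=0$, the covariance of $\xi$ and $v_t$ under the reweighted law is
$$\frac A{D_t}-\frac{tA}{D_t}\cdot\frac{D-1}{D_t}=\frac A{D_t^2}.$$
If $V_t(X,Y)$ is the variance of $U$ under that law, Cauchy--Schwarz gives $A^2/D_t^3\leq V_t\,\ep_*[w_tv_t^2\mid X,Y]$. As $2\int_0^1(1-t)D_t^{-3}\,dt=1/D$, we obtain
\begin{equation}\label{eq:interp}
\mathcal{J}(k_1)\leq2\int_0^1(1-t)\,\ep_*\big[w_tv_t^2V_t(X,Y)\big]\,dt.
\end{equation}

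The factor $w_tv_t^2$ does not depend on $Z$, so we may average $V_t$ over $Z$ first. Let $\rho_{t,y}$ be the score of the convolution of $\phi$ with the measure $w_t(u,y)\pr(U\in du)$, whose mass is at most $1$. By Lemma \ref{lem:basic}, $V_t(\cdot,y)=1+\rho_{t,y}'$. Gaussian integration by parts gives
$$\ep V_t(u+Z,y)=1+\ep Z\rho_{t,y}(u+Z)\leq1+B,$$
where $B=B(t,u,y)=(\ep\rho_{t,y}(u+Z)^2)^{1/2}$.

Let $\pi$ be the measure $w_t\,dt\,d\pr_*$, and put $G=(1-t)v_t^2$. Then (\ref{eq:interp}) gives $\mathcal{J}(k_1)\leq2\int G(1+B)\,d\pi$, and we have
$$\int G\,d\pi=\ep_*\varphi(k_1)\leq I,\qquad\int G^{3/2}\,d\pi\leq2K^3,\qquad\int e^{B^2/4}\,d\pi\leq\sqrt2.$$
The first is Taylor's formula for $\varphi$ at $1$. The second holds because $w_t\geq1-t$, so that $w_tG\leq K^2$ and $G\leq K^2/(1-t)$. The third follows from Jensen's inequality and Lemma \ref{lem:basic}, applied for each $(t,y)$. By H\"older's inequality, for any $\lambda>0$,
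$$\int GB\,d\pi\leq\lambda I+(2K^3)^{2/3}\Big(\int_{B>\lambda}B^3\,d\pi\Big)^{1/3}\leq\lambda I+CK^2e^{-\lambda^2/24}.$$
Taking $\lambda^2=72\log K$ completes the proof.
\end{proof}

We return to an FKG pair as in Definition \ref{def:setup}, and may assume that $\chi>0$. Write $\ep_0$ for expectation when $S$ and $T$ are made independent, the functions $\rho_X,\rho_Y,\rt$ being unchanged. Let $\rho^{(1)},\rho^{(2)}$ be the partial derivatives of the logarithm of the joint density of $(X,Y)$. Following \cite{johnson}, put
$$R=\theta_1\rho_X(X)+\theta_2\rho_Y(Y),\qquad M=\theta_1\rho^{(1)}(X,Y)+\theta_2\rho^{(2)}(X,Y)-R.$$

\begin{lemma}\label{lem:M}
$\ep M^2\leq\min(2,C\omega(\chi))$.
\end{lemma}

\begin{proof}
Bo{\l}botowski and Bouchitt\'e \cite[Theorem 3.1]{bb}, extending a one-dimensional inequality of Rio, prove that the quadratic Wasserstein distance between laws $\mu,\mu'$ on $\mathbb{R}^d$ with finite second moments satisfies
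$$\mathcal{W}_2(\mu,\mu')^2\leq4\sup\Big\{\int F\,d(\mu-\mu'):\nabla F\text{ is 1-Lipschitz}\Big\}.$$
For the law of $(S,T)$ and the product of its marginals, Lemma \ref{lem:compare} bounds the supremum by $\chi$.

Two normal laws with means $x,x'$ and covariance half the identity have relative entropy $|x-x'|^2$. By joint convexity of relative entropy, adding independent $N(0,1/2)$ variables to $S$ and $T$ thus leaves mutual information at most $4\chi$. Let $U$ be $S$ plus an independent $N(0,1/2)$, so that $X$ is $U$ plus a further independent $N(0,1/2)$. By data processing, $U$ and $Y$ have mutual information at most $4\chi$.

Proposition \ref{prop:side}, applied to $\sqrt2\,U$, gives $\ep(\rho^{(1)}-\rho_X)^2\leq C\omega(\chi)$. This expectation is also at most $1$. The same holds for $\ep(\rho^{(2)}-\rho_Y)^2$, and $\ep M^2$ is at most the sum of the two.
\end{proof}

In the next lemma, (\ref{eq:id2}) is Johnson's decomposition (Proposition 3.2 of \cite{johnsonmix}; see also \cite{johnson}).

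\begin{lemma}\label{lem:ident}
Write $\varrho=\ep\rho_X(X)\rho_Y(Y)$ and $Z_\theta=\theta_1Z_1+\theta_2Z_2$. Then, for any $f$ of at most linear growth,
\begin{align}
\ex&\leq\ep M^2-2\theta_1\theta_2\varrho,\label{eq:id1}\\
\ex+\Delta&=2\theta_1\theta_2\varrho+2\ep M\rt(W),\label{eq:id2}\\
\ep Mf(W)&=-(\ep-\ep_0)\big[(Z_\theta+R)f(W)\big].\label{eq:id3}
\end{align}
\end{lemma}

\begin{proof}
As in Lemma \ref{lem:basic}, $\rho^{(i)}=-\ep[Z_i\mid X,Y]$. Thus
$$R+M=-\ep[Z_\theta\mid X,Y],\qquad\rt(W)=\ep[R+M\mid W],\qquad R=-\ep_0[Z_\theta\mid X,Y].$$
The first and third of these give (\ref{eq:id3}).

Put $\bar J=\theta_1^2J(X)+\theta_2^2J(Y)$. Then $\ep R^2=\bar J+2\theta_1\theta_2\varrho$ and $\ep R(R+M)=-\ep RZ_\theta=\bar J$. Hence
$$J(W)\leq\ep(R+M)^2=2\bar J-\ep R^2+\ep M^2,$$
which is (\ref{eq:id1}). Finally $J(W)=\ep(R+M)\rt(W)$, so $\Delta+J(W)=\ep R^2+2\ep M\rt(W)$, which is (\ref{eq:id2}).
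\end{proof}

The correlation $\varrho$ enters (\ref{eq:id1}) and (\ref{eq:id2}) with opposite signs, and its lower and upper bounds have different orders. To find them we truncate the values of the scores, where \cite{johnson} truncates their arguments.

\begin{lemma}\label{lem:trunc}
With $\lambda^2=8\log(e+1/\chi)$,
$$-C\lambda\chi\leq\varrho\leq C\lambda^2\chi,\qquad|\ep M\rt(W)|\leq C\lambda^2\chi.$$
\end{lemma}

\begin{proof}
For a score $\rho$, let $\rho^\lambda=\max(-\lambda,\min(\rho,\lambda))$. Since $(\rho-\rho^\lambda)^2\leq4e^{(\rho^2-\lambda^2)/4}$, Lemma \ref{lem:basic} shows that truncation changes each of $\rho_X(X)$, $\rho_Y(Y)$ and $\rt(W)$ by at most $3\chi$ in $L^2$.

Put $r_X(s)=\ep\rho_X^\lambda(s+Z)$, and define $r_Y$ likewise. Scores have mean zero and variance at most $1$, so $\varrho$ is within $6\chi$ of $\cov(r_X(S),r_Y(T))$. Now $r_X'\geq-1$ because $\rho_X'\geq-1$, while $r_X'(s)=\ep Z\rho_X^\lambda(s+Z)\leq\lambda$. Hence $-\lambda\leq r_X'(s)r_Y'(t)\leq\lambda^2$, and Lemma \ref{lem:compare} gives the bounds on $\varrho$.

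Replacing $\rt$ by $f=\rt^{\,\lambda}$ changes $\ep M\rt(W)$ by at most $C\chi$. In (\ref{eq:id3}), replacing $R$ by $R^\lambda=\theta_1\rho_X^\lambda(X)+\theta_2\rho_Y^\lambda(Y)$ costs at most $C\lambda\chi$. It remains to bound $(\ep-\ep_0)F(S,T)$, where
$$F(s,t)=\ep\big[(Z_\theta+R^\lambda)f(W)\mid S=s,T=t\big].$$
Since $|f|\leq\lambda$ and $|R^\lambda|\leq2\lambda$, differentiating the Gaussian kernel bounds all second derivatives of $F$ by $C\lambda^2$. Lemma \ref{lem:compare} now applies again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pair} and Theorem \ref{thm:delta}]
For the proposition, insert Lemma \ref{lem:M} and the lower bound on $\varrho$ into (\ref{eq:id1}). For the theorem, insert the two upper bounds of Lemma \ref{lem:trunc} into (\ref{eq:id2}).
\end{proof}

\section{Proof of sharpness}

Each example places a small mass $p$ at a large distance $a$ from the rest of the distribution. The logarithms arise when this mass is on the threshold of being detectable through the noise. Limits are taken as $a\to\infty$. In each case the variances are eventually at most $2$, and $\chi$ is a positive continuous function of $a$ tending to zero, so it takes every small value. We write $B,B_1,B_2$ for independent Bernoulli($p$) variables.

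\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Take $S=T=aB$ and $p=e^{-2a^2/3}$, so that $\chi\sim a^2p$. For any $x>0$, Bayes' formula gives
$$\mmse(xB)=x^2p\;\ep\Big(1+\frac p{1-p}e^{x^2/2+xZ}\Big)^{-1}.$$
The expectation tends to $1$ for $x=a$, and to $0$ for $x=\sqrt2a$. With equal weights, therefore, $\ex=\mmse(aB)-\mmse(\sqrt2aB)\sim\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Let $G,G'$ be standard normals, independent of each other and of $B$. Take
$$S=(1-B)G'+B(a+G),\qquad T=G,\qquad\frac p{1-p}=e^{-a^2/4-a/2},\qquad\theta_2=\frac1{2a}.$$
The law of $S$ given $T=t$ is stochastically increasing in $t$. Using its quantile function, we can realise $(S,T)$ as an increasing function of $T$ and an independent uniform variable, so the pair is FKG. Also $\chi=p$ and $a\sim2\sqrt{\log(1/\chi)}$.

Here $Y$ is $N(0,2)$, while $X$ and $W$ have the laws
$$(1-p)N(0,2)+pN(a,2)\quad\text{and}\quad(1-p)N(0,2)+pN(\theta_1a,\,2+2\theta_1\theta_2).$$
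A direct calculation gives
$$f_a(z):=\rho_X(a+z)=-\frac z2-\frac{a}{2(1+e^{a(z-1)/2})}.$$
Thus $f_a(z)/a\to-\frac12\ind(z<1)$ for $z\neq1$, and $|f_a(z)|/a\leq1+|z|$.

Let $q_a$ be the $N((\theta_1-1)a,\,2+2\theta_1\theta_2)$ density minus $\phi_2$. This normal law has mean $-1/(8a)+O(a^{-3})$ and variance $2+1/a+O(a^{-3})$. So $aq_a\to\phi_2'/8+\phi_2''/2$, and both $|aq_a|$ and $|aq_a'|$ are bounded by a fixed multiple of $\phi_3$.

Integration by parts gives $J(W)\geq\ep[-2\rho_X'(W)-\rho_X(W)^2]$, with equality if $W$ is replaced by $X$. Subtracting, and using dominated convergence,
\begin{align*}
\frac{J(W)-J(X)}{pa}&\geq\frac1a\int(2f_aq_a'-f_a^2q_a)\,dz\\
&\longrightarrow-\frac14\Big(\frac{\phi_2(1)}8+\frac{\phi_2'(1)}2\Big)=\frac{\phi_2(1)}{32}.
\end{align*}
By the Cram\'er--Rao inequality, $J(X)\geq1/(2+pa^2)\geq J(Y)-pa^2/4$. Hence
$$\ex=J(W)-J(X)+\theta_2^2\big(J(X)-J(Y)\big)\geq\Big(\frac{\phi_2(1)}{32}-o(1)\Big)pa,$$
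which has the required order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
Let $\xi$ be an independent random sign, and take equal weights with
$$S=B_1(a+\xi),\qquad T=B_2(a+\xi),\qquad p=e^{-a^2/2}.$$
For $a>1$ these are increasing functions of independent variables, and so are FKG. We have $\chi=p^2$ and $a^2=\log(1/\chi)$. The law of $(S,T)$ minus the product of its marginals is
\begin{equation}\label{eq:four}
\frac\chi4\sum_{i,j=\pm1}ij\,\delta_{(a+i,\,a+j)}.
\end{equation}
By (\ref{eq:id2}) and (\ref{eq:id3}),
\begin{equation}\label{eq:last}
\ex+\Delta=(\ep-\ep_0)\big[\rho_X(X)\rho_Y(Y)-2(Z_\theta+R)\rt(W)\big].
\end{equation}

Given $X=a+z$, the odds that $B_1=1$ are $e^{az-1/2}\cosh z/(1-p)$. Hence $\rho_X(a+z)/a\to-\ind(z<0)$ for $z\neq0$, and likewise for $\rho_Y$.

The variable $(S+T)/\sqrt2$ has atoms at $0$, at $(a\pm1)/\sqrt2$ and at $\sqrt2(a\pm1)$. For fixed $z$, these three groups contribute $e^{-a^2+O(a)}$, $e^{-3a^2/4+O(a)}$ and $e^{-a^2+O(a)}$ to the density of $W$ at $\sqrt2a+z$. The middle group dominates, so $\rt(\sqrt2a+z)/a\to-1/\sqrt2$.

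All these rescaled scores are bounded by $C(1+|z|)$. At the point $(a+i,a+j)$, the bracket in (\ref{eq:last}) divided by $a^2$ therefore converges in $L^1$ to
$$\ind(i+Z_1<0)\,\ind(j+Z_2<0)-\ind(i+Z_1<0)-\ind(j+Z_2<0).$$
The measure (\ref{eq:four}) annihilates the last two terms. We conclude that
$$\ex+\Delta\sim\tfrac14\,\pr(|Z|<1)^2\,\chi\log(1/\chi),$$
which completes the proof.
\end{proof}

\end{document}
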